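\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}

\def\gstp{\textsc{GSTP}\xspace}
\def\cgsp{\textsc{CGSP}\xspace}
\def\bgsp{\textsc{BGSP}\xspace}
\def\OPT{\mathrm{OPT}}
\def\NC{\mathrm{NC}^1}

\begin{document}
\title{Approximately Solving Colored Generalized Sliding-Tile Puzzles: The Price of Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating Colored Generalized Sliding-Tile Puzzles}
\institute{}
\maketitle

\begin{abstract}
In the colored generalized sliding-tile puzzle (\cgsp) of Gozon and Yu, tiles of $k$ colors on an $m\times m$ board are sorted by sliding straight trains of tiles into empty cells, called escorts. Near-optimal plans are known for random start configurations. We study how well the makespan can be approximated on \emph{every} start configuration and find that the answer is governed by $\min\{k,m\}$. For a single escort, we give a polynomial-time $O(\min\{k\log m,m\})$-approximation. Conversely, assume that $\NC$ contains pseudorandom functions, as it does if Blum integers are hard to factor. Then, whenever $k\ge m^{\alpha}$ for a fixed $\alpha>0$, no polynomial-time algorithm achieves the ratio $\min\{k,m\}^{1-\epsilon}$, for any number of escorts from $1$ to $m/4$. If the functions are subexponentially secure, the single-escort bounds agree up to a factor polylogarithmic in $m$ for every $k$. Finally, with no assumption, we prove that optimally solving the fully labeled puzzle is NP-complete for one escort, and for every fixed number of escorts, answering a question of Gozon and Yu.
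\end{abstract}

\section{Introduction}
Sliding-tile puzzles describe systems that pack objects so tightly that moving one requires moving many others. Examples include puzzle-based storage \cite{mirzaei}, automated garages, and movable seats in modular buses \cite{wang}. In such systems a whole train of objects can advance at once, but an object cannot follow another around a corner. Gozon and Yu captured these rules in the \emph{generalized sliding-tile puzzle} (\gstp) \cite{gy1}, whose tiles are labeled and whose empty cells are called \emph{escorts}. They then introduced the \emph{colored} version (\cgsp), in which tiles of equal color are interchangeable, and its two-color case (\bgsp) \cite{gy2}. The objective is to minimize the number of time steps, or \emph{makespan}.

For random start configurations, their algorithms are within a constant factor of optimal for \gstp \cite{gy1} and within a logarithmic factor for \cgsp \cite{gy2}. These guarantees compare a worst-case upper bound with a lower bound for typical instances. They give little information about a configuration that has an unusually short solution, such as a garage that was sorted yesterday and has been lightly used since. On the complexity side, exact optimization is NP-complete for \gstp with many escorts \cite{gy1} and for \bgsp with one escort \cite{gy2}. Single-escort \gstp is left open in \cite{gy2}, which also asks what changes when the goal is not sorted.

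In this work, we ask how close to optimal an efficient planner can be on all instances. There is reason to hope for a constant factor. One is available when tiles move one at a time \cite{rw}, and also when labeled robots on a grid move in parallel with no need for escorts \cite{stretch}. The generalized puzzle lies between these two models, yet it behaves like neither.

Our main contribution is a pair of nearly matching bounds, listed in Tab.~\ref{tab:main}. With one escort, every solvable $k$-color instance can be sorted within a factor $O(\min\{k\log m,m\})$ of its own optimum (Theorem~\ref{t:alg}). In particular, a logarithmic ratio holds for all single-escort \bgsp sorting instances, whether random or not. Under a standard cryptographic assumption, the linear dependence on $\min\{k,m\}$ cannot be replaced by any smaller power, even if only the value of the optimum is wanted (Theorem~\ref{t:hard}). Under the same assumption, two colors already rule out the ratio $m^{1-\epsilon}$ when the goal is arbitrary. The logarithmic ratio therefore depends on the goal being sorted. We also settle the open exact problem: single-escort \gstp is NP-complete (Theorem~\ref{t:np}).

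\begin{table}
\caption{Polynomial-time approximation ratios on an $m\times m$ board with $p$ escorts. The last column assumes pseudorandom functions in $\NC$. The constants $\alpha,\epsilon>0$ are arbitrary.}\label{tab:main}
\centering
\begin{tabular}{l|c|c}
Goal and colors & \,Achieved ($p=1$)\, & \,Impossible ($1\le p\le m/4$)\\ \hline
sorted, $k=O(1)$ & $O(\log m)$ & --\\
sorted, $m^\alpha\le k\le m$ & $O(k\log m)$ & $k^{1-\epsilon}$\\
sorted, $k\ge m$ (includes \gstp)\, & $O(m)$ & $m^{1-\epsilon}$\\
arbitrary, $k=2$ & $O(m)$ & $m^{1-\epsilon}$
\end{tabular}
\end{table}

The inapproximability comes from the fact that the puzzle can compute. Commutators of row and column moves act at all crossings of the chosen rows and columns at once, an effect that Demaine et al.\ used to solve Rubik's cubes quickly \cite{rubik}. We use it to run a branching program of Barrington \cite{barrington} at every crossing. A short plan can then produce a configuration that looks random, and the proof ends with the distinguishing argument familiar from natural proofs and circuit minimization \cite{rr,kc}. Our algorithm keeps the highways and the doubling of scales from \cite{gy2}. Its main new ingredient is a covering problem that selects the highways for the given instance and whose cost is a lower bound on the optimal makespan, up to a constant factor.

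\section{Preliminaries}
\subsection{Colored Generalized Sliding-Tile Puzzles}
The board has cells $(x,y)$ with $0\le x,y<m$. The column $x$ increases to the right and the row $y$ increases upward. A \emph{line} is a row or a column. There are $p$ escorts, and every other cell holds a tile with a color in $\{1,\dots,k\}$. All $k$ colors occur. \bgsp is the case $k=2$, and \gstp is the case $k=m^2-p$.

We use the description of legal motion by escort jumps \cite{gy1,gy2}. In a \emph{jump}, an escort moves along a straight segment of tiles, and those tiles slide one cell in the opposite direction. In one \emph{step}, any escorts may jump along pairwise disjoint segments. A \emph{plan} is a sequence of steps. Every plan can be reversed.

The \emph{row-major order} lists cells by $y$ and then by $x$, beginning at $o=(0,0)$. In the \emph{sorted goal}, the escorts come first in this order and the tiles follow by nondecreasing color. (A half turn of the board gives the convention with the escorts last.) The goal is sorted unless we say otherwise. We write $\OPT$ for the least number of steps needed to reach the goal. An algorithm \emph{achieves ratio $\rho$} if, on each solvable instance, it outputs a number in $[\OPT,\rho\cdot\OPT]$ with probability at least $2/3$. Our algorithms are deterministic and output the plan as well.

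\begin{remark}
Throughout, $m$ exceeds a suitable constant; smaller boards can be solved by exhaustive search. Logarithms are binary and distances are Manhattan distances.
\end{remark}

\subsection{Belts and Swaps}
With one escort, it is convenient to hide the escort altogether. Let $V$ be the set of cells other than $o$. A \emph{belt} is the boundary cycle of a $2\times\ell$ or $\ell\times2$ rectangle in $V$, where $\ell\ge2$. An \emph{operation} is either the \emph{rotation} of a belt by one position, in either direction, or the \emph{swap} of two adjacent cells of $V$. Each operation is an odd permutation. Two cells of $V$ at distance $d$ can be transposed by $2d-1$ swaps.

If an escort starts at the lower left cell of a belt and jumps once around it, the tiles on the remaining cells of the belt are shifted cyclically by one position. We call this a \emph{punctured rotation}. The following lemma is proved in the Appendix.

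\begin{lemma}\label{l:ops}
A sequence of an even number $L$ of operations can be converted in polynomial time into a single-escort plan of $O(L)$ steps that permutes the tiles in the same way and starts and ends with the escort at $o$.
\end{lemma}

We will often use \emph{conjugation}. To transpose certain pairs of tiles, we first bring them to convenient positions by any operations, then transpose them there, and finally undo the first part. All other tiles return to their cells.

\subsection{Pseudorandom Functions}
We say that \emph{$\NC$ contains pseudorandom functions} if there are a constant $e$ and, for each $\lambda$, a distribution on functions $F:\{0,1\}^\lambda\to\{0,1\}$ with two properties. First, each $F$ has a circuit of depth at most $e\log\lambda$, made of NOT gates and binary AND and OR gates. Second, no randomized algorithm running in time polynomial in $\lambda$ with oracle access distinguishes $F$ from a uniformly random function with non-negligible advantage. Naor and Reingold \cite{nr} proved that such functions exist if factoring Blum integers is hard, and also if the decisional Diffie--Hellman assumption holds. The functions are \emph{subexponentially secure} if the second property holds for time $2^{\lambda^\eta}$, for some fixed $0<\eta<1$.

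\section{Hardness of Approximating \cgsp/\bgsp/\gstp}
In this section, $1\le p\le m/4$, and the escorts start and end at the cells $(t,0)$, $0\le t<p$.

\subsection{Constructing Instances from Boolean Matrices}
Place an array of $100\times100$ \emph{blocks} on the board, with its lower left cell at $(\lceil m/2\rceil,\lceil m/2\rceil)$. The array has $R$ block rows and $C$ block columns, where $R,C\le m/300$. Let $g$ be a permutation of the cells of a block and let $f:[R]\times[C]\to\{0,1\}$. We write $g^f$ for the permutation of the board that applies $g$ in every block $(i,j)$ with $f(i,j)=1$ and fixes everything else. If $f$ is the indicator of $A\times B$, we write $g^{A\times B}$.

\begin{lemma}\label{l:a5}
There is a set $P$ of five cells of a block, not all in one row, such that $g^{A\times B}$ can be realized in $O(m/p)$ steps for every even permutation $g$ of $P$ and all $A\subseteq[R]$, $B\subseteq[C]$.
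\end{lemma}
\begin{proof}
Consider horizontal and vertical belts that cross the array and extend from coordinate $z=\lceil m/3\rceil$ to coordinate $m-1$. Up to $p$ disjoint parallel belts of this kind can undergo punctured rotations together in $O(1)$ steps. Indeed, escort $t$ reaches the corner $(z,y_t)$ of a horizontal belt through $(t,y_t)$. It reaches the corner $(x_t,z)$ of a vertical belt through $(t,t)$ and $(x_t,t)$. It then circles its belt and retraces its approach. Simultaneous jumps are disjoint, and the approaches touch the belts only at those corners.

Let $h$ be the product of the clockwise punctured rotations of one horizontal belt in each block row of $A$, all at the same offset within their block rows. Define $v$ similarly from vertical belts in the block columns of $B$. The commutator $[h,v]=h^{-1}v^{-1}hv$ takes $O(m/p)$ steps.

Each of its four factors moves a tile a distance of at most two. The image of a tile is therefore determined by the belts within distance eight of it, and these include at most one of each direction. If they do not include one of each, the tile is fixed. It follows that $[h,v]$ applies one fixed permutation $\gamma$ in the $18\times18$ window around each crossing and does nothing else. Moreover, $\gamma$ is not the identity. If the crossing is $\{0,1\}^2$ in local coordinates, then $h$ followed by $v$ takes $(1,1)$ to $(2,1)$, while $v$ followed by $h$ takes it to $(0,0)$.

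The block permutations $g$ for which all $g^{A\times B}$ take $O(m/p)$ steps form a group. By varying the offsets, we see that it contains every translate of $\gamma$ whose window fits in a block. Translate $\gamma$ so that the first cell of its support, in row-major order, lands on the last. The two supports then share exactly one cell, so the commutator of $\gamma$ and this translate is a $3$-cycle. In the same way, this $3$-cycle has a translate sharing exactly one cell with it. The two $3$-cycles generate the alternating group on five cells. All the windows used fit in a $69\times69$ square. If the five cells lie in one row, we use the mirror image of the construction, with rows and columns exchanged.~\qed
\end{proof}

Fix a $5$-cycle $\sigma$ on $P$, and a goal configuration in which the copy of $P$ in every block holds at least two colors. Let $S_f$ be the configuration obtained by applying $\sigma^f$ to the goal. It is solvable, by Lemma~\ref{l:a5} applied to one block at a time.

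\subsection{Properties of the Constructed Instances}
\begin{lemma}\label{l:easy}
If $f(i,j)$ is computed by a circuit of depth $d$, each of whose inputs depends only on $i$ or only on $j$, then $\OPT(S_f)=O(4^dm/p)$.
\end{lemma}
\begin{proof}
We follow Barrington's induction \cite{barrington}. Let $T_d$ be the largest number of steps needed for $\tau^f$, over all such $f$ and all $5$-cycles $\tau$ on $P$. An input is the indicator of a set $A\times[C]$ or $[R]\times B$, so $T_0=O(m/p)$ by Lemma~\ref{l:a5}. Every $5$-cycle is a commutator $\tau=[\tau_1,\tau_2]$ of two $5$-cycles \cite{barrington}. Checking block by block gives
\[
\tau^{f_1\wedge f_2}=[\tau_1^{f_1},\tau_2^{f_2}],\qquad \tau^{\neg f}=\tau^{[R]\times[C]}\,(\tau^{-1})^f .
\]
An OR gate is an AND gate with three negations. Hence $T_d\le4T_{d-1}+O(m/p)$.~\qed
\end{proof}

\begin{lemma}\label{l:count}
Let $T=(RC-10)/(p\log 2m)$. For a uniformly random $f$, the probability that $\OPT(S_f)\le T$ is at most $2^{-10}$.
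\end{lemma}
\begin{proof}
A $5$-cycle changes every nonconstant coloring of $P$, so the $2^{RC}$ configurations $S_f$ are distinct. In one step, each escort has fewer than $2m$ choices, including staying put. Thus at most $(2m)^{pT}=2^{RC-10}$ configurations are within $T$ steps of the goal.~\qed
\end{proof}

\subsection{Concluding Hardness}
\begin{theorem}\label{t:hard}
Assume that $\NC$ contains pseudorandom functions, and fix $\alpha,\epsilon>0$. Let $p=p(m)$ and $k=k(m)$ be computable in time polynomial in $m$, with $1\le p\le m/4$ and $2\le k\le m^2-p$. Put $\kappa=\min\{k,m\}$. On $m\times m$ boards with $p$ escorts, no randomized polynomial-time algorithm achieves
\begin{enumerate}
\item[(a)] ratio $\kappa^{1-\epsilon}$ for $k$ colors and sorted goals, provided that $k\ge m^\alpha$;
\item[(b)] ratio $m^{1-\epsilon}$ for two colors and arbitrary goals.
\end{enumerate}
If the functions are subexponentially secure, then there is a constant $a$ such that (a) holds with ratio $\kappa/\log^a m$ and without the condition $k\ge m^\alpha$.
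\end{theorem}
\begin{proof}
For (a), let $R=\lfloor\kappa/300\rfloor$ and $C=\lfloor m/300\rfloor$. Choose a sorted goal with exactly $k$ colors in which, in each block row, a new color begins immediately above the lowest row of $P$. This prescribes $R\le k-1$ color changes, and the others are arbitrary. Every copy of $P$ holds at least two colors.

Suppose that an algorithm achieves ratio $\rho$. Given an oracle $F$ on $\lambda$ bits, set $m=\lambda^b$ for a fixed integer $b\ge(2e+1)/(\alpha\epsilon)$. Let $f(i,j)$ be the value of $F$ on the fixed-length binary representations of $i$ and $j$, padded with zeros. Build $S_f$, run the algorithm, and accept if its output is at most the number $T$ of Lemma~\ref{l:count}. This takes time polynomial in $m$, and hence in $\lambda$.

A random function is accepted with probability at most $1/3+2^{-10}$. For a pseudorandom function, Lemma~\ref{l:easy} gives $\OPT(S_f)=O(\lambda^{2e}m/p)$, while $T=\Omega(\kappa m/(p\log m))$. It is therefore accepted with probability at least $2/3$ as soon as
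\begin{equation}\label{e:gap}
\rho=o\!\left(\frac{\kappa}{\lambda^{2e}\log m}\right).
\end{equation}
Since $\kappa^\epsilon\ge\lambda^{2e+1}$ (we may assume $\alpha\le1$), this holds for $\rho=\kappa^{1-\epsilon}$. We have contradicted pseudorandomness.

Under subexponential security, take $m=\lceil2^{\lambda^{\eta/2}}\rceil$ instead. The test runs in time below $2^{\lambda^\eta}$, and \eqref{e:gap} holds for $\rho=\kappa/\log^am$ with $a=4e/\eta+2$. Here $R\ge1$, because an achieved ratio is at least $1$.

For (b), take $R=C=\lfloor m/300\rfloor$. In the goal, color the lowest row of $P$ in each block row black and all other rows white. The same argument applies with $\kappa=m$.~\qed
\end{proof}

\begin{remark}
Consider the labeled case with one escort. Every tile of $S_f$ is within a constant distance of its goal, so the Manhattan distance argument of \cite{gy1} gives a lower bound of order at most $m$. Nevertheless, most $S_f$ need $\Omega(m^2/\log m)$ steps. By Lemma~\ref{l:easy}, proving a lower bound of $m^{1+\epsilon}$ for an $f$ computable in time polynomial in the length of $(i,j)$ would show that $\mathrm{P}\not\subseteq\NC$.
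\end{remark}

\section{NP-Completeness of Single-Escort \gstp}
The decision problem asks whether $\OPT\le K$ for a given integer $K$. Our instance has pairs of distant tiles to be exchanged, and almost all of the makespan is spent carrying them along rows and columns. A tight budget forces the plan to choose among these lines. The choices follow the classical reduction from 3SAT to vertex cover \cite{gj}.

\subsection{Constructing Single-Escort \gstp from 3SAT}
Take a formula with $N$ variables and $M$ clauses. Each clause has three distinct variables, listed in increasing order. Name the literals $(i,t)$, where $i$ is a variable and $t\in\{0,1\}$. Name their occurrences $(j,u)$, where $j$ is a clause and $u\in\{0,1,2\}$. For a sufficiently large absolute integer constant $c$, define
\[
Q=11N+20M,\quad n=160Q,\quad D=20cQ,\quad K=2QD(n+4)+cnQ .
\]

A \emph{lane} is a set of consecutive rows or consecutive columns. Parallel lanes are disjoint. Each lane has its own coordinate, whose origin is at a multiple of $D$. A \emph{demand} $a\to b$ is a pair of cells in the intersection of a horizontal lane and a vertical lane. Lanes are made wide enough to contain every line of their direction within distance $K$ of their demands.

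There is a horizontal lane $H_i$ for each variable and a vertical lane $V_j$ for each clause. The demands are as follows, with coordinates in units of $D$. A \emph{private} lane is used by one demand only.
\begin{center}
\begin{tabular}{l|c|c|c}
Demand & \,Horizontal\, & \,Vertical\, & $a\to b$\\ \hline
link: $(j,u)$ is an occurrence of $(i,t)$\, & $H_i$ & $V_j$ & \,$(7u,7t)\to(7u+1,7t+1)$\\
free row of literal $(i,t)$ & $H_i$ & private & $(0,7t+1)\to(1,7t+1)$\\
free column of occurrence $(j,u)$ & private & $V_j$ & $(7u+1,0)\to(7u+1,1)$\\
quota of variable $i$ & $H_i$ & private & $(0,0)\to(3,8)$\\
quota of clause $j$ & private & $V_j$ & $(0,0)\to(15,5)$
\end{tabular}
\end{center}
The \emph{load} of a lane is the largest displacement along it, in units of $D$, among its demands. It is $3$ for $H_i$ and $5$ for $V_j$. The private lanes of the two quota types have loads $8$ and $15$, and the other private lanes have load $0$. The loads sum to $Q$.

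Place $n$ copies of this layout along the diagonal of the board, away from its border and on disjoint ranges of rows and columns. Transpose the even-numbered copies. The start configuration is the labeled sorted goal with the two tiles of every demand exchanged. The construction has polynomial size.

\subsection{Properties of the Instance and Concluding Hardness}
Both lemmas below are proved in the Appendix. The copies serve to make almost every jump useful: a staircase through all of them advances one line in each copy, at a cost of $n+4$ jumps.

\begin{lemma}\label{l:yes}
If the formula is satisfiable, then $\OPT\le K$.
\end{lemma}

In the other direction, the budget leaves room for one of the two literal rows of each variable and two of the three occurrence columns of each clause. Each link needs its row or its column.

\begin{lemma}\label{l:no}
If $\OPT\le K$, then the formula is satisfiable.
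\end{lemma}

\begin{theorem}\label{t:np}
For every fixed $p\ge1$, deciding whether a $p$-escort \gstp instance can be sorted in at most $K$ steps is NP-complete.
\end{theorem}
\begin{proof}
Solvable instances have plans of polynomial length \cite{gy1}, so the problem is in NP. Lemmas~\ref{l:yes} and~\ref{l:no} give hardness for $p=1$.

For larger $p$, put $p$ such boards along the diagonal of a larger board, at coordinates exceeding $p$. Each escort reaches the lower left corner of its own board by jumping up and then right. It performs the single-escort plan there and retraces the two jumps. The four extra steps are absorbed in the choice of $c$. Conversely, $K$ steps contain at most $pK$ jumps, and there are $pn$ copies. Some copy thus has at most $K/n$ jumps in its lanes, which is the only use that the proof of Lemma~\ref{l:no} makes of the number of escorts.~\qed
\end{proof}

\section{Polynomial Time Approximation}
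In this section there is one escort, and the instance is solvable but not already solved. We may assume that the escort starts and ends at $o$, since arranging this costs at most four steps.

\subsection{Arbitrary Goals}
The factor $O(m)$ follows from the matching argument used for colored token swapping \cite{miltzow}, together with a parity correction.

\begin{proposition}\label{p:m}
For one escort, any number of colors and any goal, a plan of $O(m\cdot\OPT)$ steps can be found in polynomial time.
\end{proposition}
\begin{proof}
An optimal plan induces an even permutation $\pi^*$ of $V$ with total displacement at most $L=m\cdot\OPT$. Minimum-cost matching finds a permutation $\pi$ that takes each tile to a goal cell of its color and has total displacement at most $L$. If $\pi$ is odd, then $\pi(a)\ne\pi^*(a)$ for some $a$, so two goal cells of equal color lie within distance $2L$. In this case, follow $\pi$ by the transposition of the closest such pair. We now have an even permutation with total displacement $O(L)$. A cycle $(a_1\,\dots\,a_q)$ is a product of the transpositions $(a_i\,a_{i+1})$, so $O(L)$ swaps suffice. Apply Lemma~\ref{l:ops}.~\qed
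\end{proof}

\subsection{Gathering Tiles on a Row}
The core of the sorting algorithm brings a given set of tiles to a given row almost as fast as any plan can. It uses two routing lemmas, proved in the Appendix. All sequences of operations below are found in polynomial time.

\begin{lemma}[Highways]\label{l:line}
Suppose that $n$ disjoint transpositions of $V$ lie within $20$ consecutive rows, and each joins cells at most $D$ columns apart. Their product takes $O(n+D)$ operations. The same holds with rows and columns exchanged.
\end{lemma}

\begin{lemma}[Elevators]\label{l:elev}
Let $v$ be a power of two and $C$ a set of columns. Consider pairs of rows, indexed by $s$, such that the rows of each pair are $v$ apart and different pairs span disjoint ranges of rows. For each $s$, let $n_s$ disjoint transpositions $(a\,b)$ of $V$ be given, with $a$ in the first row of the pair and $b$ in the second. Suppose that each such $a$ is within $D_s$ columns of $b$ and of some column of $C$. Then the product of all the transpositions takes $O(v|C|+\sum_s(n_s+D_s))$ operations.
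\end{lemma}

Fix a row $r$ and a set $X\subseteq V$ whose cells lie in that row or on one chosen side of it. The \emph{height} of a cell on this side is its distance from row $r$. At \emph{scale} $v$, a power of two less than $m$, \emph{strip} $s$ consists of the rows with heights in $[sv,(s+1)v)$. A \emph{$v$-cover} of $X$ is a set $C$ of columns together with numbers $w_s\ge0$ for $s\ge1$, such that each cell of $X$ in a strip $s\ge1$ is within $w_s$ columns of $C$. Its \emph{cost} is $v|C|+\sum_sw_s$.

\begin{lemma}\label{l:cover}
\begin{enumerate}
\item[(a)] Every $X$ has a $v$-cover of cost at most $3m$.
\item[(b)] If, during some plan of $W$ steps, every tile that starts in $X$ visits row $r$, then $X$ has a $v$-cover of cost at most $4W$.
\item[(c)] A $v$-cover of at most $8$ times the minimum cost can be found in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take every $v$th column, starting with column $0$, and put $w_s=v$.

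For (b), let $w_s$ be the number of horizontal jumps in strips $s-1$, $s$ and $s+1$. Then $\sum_sw_s\le3W$. List the vertical jumps in order of their columns, and let $C$ contain the column of every $v$th entry. Then $v|C|\le W$. A tile of $X$ in strip $s\ge1$ makes at least $v$ vertical moves. Before the $v$th, it stays in the three strips, and hence within $w_s$ columns of its start. This interval of columns therefore contains $v$ consecutive entries of the list, and so a column of $C$.

For (c), we use threshold rounding, as in rectangle stabbing \cite{gaur}. Let $\rho$ range over the powers of two from $1$ to the first one that is at least $m$. Take variables $z_c\ge0$ for the columns and $u_{s,\rho}\ge0$, with $u_{s,\rho}=0$ for the largest $\rho$. Minimize $v\sum_cz_c+\sum_{s,\rho}\rho\,u_{s,\rho}$ subject to
\[
u_{s,\rho}+\sum_{c:\,|c-x|<\rho}z_c\ge1
\]
for every $\rho$ and every cell $(x,y)\in X$ in a strip $s\ge1$. A cover with all $w_s<m$ gives a solution of at most twice its cost: let $z$ be the indicator of $C$, and let $u_{s,\rho}=1$ exactly when $\rho\le w_s$.

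Given an optimal solution, let $\rho_s$ be the least $\rho$ with $u_{s,\rho}<1/2$, and put $w_s=\rho_s-1$. Either $w_s=0$ or $u_{s,\rho_s/2}\ge1/2$, so $w_s\le4\sum_\rho\rho\,u_{s,\rho}$. Let $C$ consist of the columns $c$ at which $\lfloor2(z_0+\dots+z_c)\rfloor$ increases. Then $|C|\le2\sum_cz_c$, and $C$ meets every interval of $z$-weight at least $1/2$. The constraints for $\rho_s$ show that this is a cover. Its cost is at most four times the value of the program.~\qed
\end{proof}

\begin{lemma}[Gathering]\label{l:gather}
Suppose that $|X|<m$ and that $X$ has a cover of cost at most $U$ at every scale. Then $O((U+|X|)\log m)$ operations bring each tile of $X$ to row $r$, within $|X|$ columns of its start. Their product fixes all cells on the other side of row $r$.
\end{lemma}
\begin{proof}
Process the scales $v=1,2,4,\dots$ in turn, and let $n_s$ be the number of cells of $X$ in strip $s$ at the current scale. We maintain that a tile which started in strip $s$ is at height $sv$ and within $n_s$ columns of its start. This holds initially, for $v=1$.

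For odd $s$, put $n=n_{s-1}+n_s$. Assign to each tile from strip $s$ its own cell at height $(s-1)v$, within $n$ columns of its start. Avoid $o$ and the cells holding tiles of $X$. A greedy choice works, since there are at least $n+1$ candidates and at most $n$ are excluded. Exchange the tiles with their assigned cells by Lemma~\ref{l:elev}, using a cover from Lemma~\ref{l:cover}(c) and $D_s=w_s+2n$. This takes $O(U+|X|)$ operations and establishes the invariant for $2v$. After the last scale, all tiles are at height $0$.~\qed
\end{proof}

\subsection{The Sorting Algorithm}
We need one more tool, also proved in the Appendix. It lets two tiles change rows at a cost that does not depend on their horizontal distance.

\begin{lemma}[Trades]\label{l:trade}
Two tiles in rows $y<y'$, neither in column $0$, can trade rows while keeping their columns, using $O(y'-y)$ operations. The other tiles in these two rows move by at most one cell within their rows, and all remaining tiles are fixed.
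\end{lemma}

\begin{theorem}[Single-Escort \cgsp Algorithm]\label{t:alg}
For every solvable single-escort instance with $k$ colors and the sorted goal, a plan of $O(\min\{k\log m,m\})\cdot\OPT$ steps can be found in polynomial time.
\end{theorem}
\begin{proof}
By Proposition~\ref{p:m}, we may assume $k\le m$. The goal then has two adjacent tiles of equal color, and swapping them corrects the parity of any sorting sequence. By Lemma~\ref{l:ops}, it suffices to sort with $O(kW\log m)$ operations when given a number $W\ge\OPT$. We try as $W$ all powers of two up to twice the length of the plan from Proposition~\ref{p:m}, discard the runs that fail, and keep the best plan.

For the analysis, fix a \emph{reference plan} of at most $W$ steps. An interval of the row-major order meets each line in a contiguous segment, so a jump brings at most one tile into it and takes at most one out. Consequently:
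\begin{quote}
($*$) During the reference plan, at most $W$ tiles enter any given interval of the row-major order, and at most $W$ leave it.
\end{quote}
Call a cell \emph{wrong} if it holds a color other than its goal color, and \emph{right} otherwise. By ($*$), the goal region of each color initially has at most $W$ wrong cells.

\smallskip\noindent\emph{The case $W\ge m/4$.}
Some permutation of the at most $kW$ wrong cells sorts the board. Any permutation is a product of two involutions supported within its own support, since a cycle is a product of two reflections. Split each involution into $O(kW/m)$ batches of transpositions, with fewer than $m$ cells per batch. For each batch, gather its tiles on the top row using Lemma~\ref{l:cover}(a), transpose them by Lemma~\ref{l:line}, and undo the gathering. A batch costs $O(m\log m)$, so the total is $O(kW\log m)$.

\smallskip
From now on, let $W<m/4$. Call a color \emph{thick} if it fills at least two entire rows of the goal. Let $c_1<\dots<c_g$ be the thick colors, and let $r_i^-<r_i^+$ be the lowest and highest rows filled by $c_i$. The rows strictly between these form \emph{gap} $i$. For $0\le i\le g$, the rows from $r_i^+$ to $r_{i+1}^-$ form \emph{zone} $i$, where $r_0^+=0$ and $r_{g+1}^-=m-1$. Put $c_0=0$ and $c_{g+1}=k+1$. The zones have at most $3k$ rows in all, since each of their rows is row $0$, contains a change of color, or is the lowest or highest row filled by some color.

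\smallskip\noindent\emph{Stage 1: giving each zone the right tiles.}
Let $X_i^+$ be the set of cells below row $r_i^+$ that initially hold a color larger than $c_i$. In the reference plan, their tiles visit row $r_i^+-1$ and enter row $r_i^+$, so $|X_i^+|\le W$. Row $r_i^+$ has at most $W$ wrong cells. We can therefore give each $a\in X_i^+$ its own \emph{partner}, an initially right cell of that row within $2W$ columns of $a$. To exchange all cells of $X_i^+$ with their partners, gather $X_i^+$ on row $r_i^+-1$, apply Lemma~\ref{l:line}, and undo the gathering. By Lemmas~\ref{l:cover}(b) and~\ref{l:gather}, this takes $O(W\log m)$ operations, whatever the cells currently hold. Do this for $i=g,\dots,1$.

Symmetrically, let $X_i^-$ be the set of cells above row $r_i^-$ that initially hold a color smaller than $c_i$. For $i=1,\dots,g$, exchange them with partners in row $r_i^-$. The two passes involve disjoint sets of cells. Indeed, all partners are distinct right cells, the sets $X_i^\pm$ consist of wrong cells, and a cell in $X_j^+\cap X_i^-$ would force both $j<i$ and $r_i^-<r_j^+$.

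We claim that afterward gap $i$ holds only the color $c_i$, and zone $i$ holds only colors in $[c_i,c_{i+1}]$. For unmoved tiles, this follows from the definition of the sets $X_i^\pm$. Next, suppose that a cell $a$ belongs to $X_i^+$ exactly for $i_0\le i\le i_1$. Its tile has a color in $(c_{i_1},c_{i_1+1}]$ and ends in row $r_{i_1}^+$. For $i_0<i\le i_1$, a tile of color $c_i$ passes through $a$ and ends in row $r_{i-1}^+$. Finally, $a$ itself lies in gap $i_0$ or zone $i_0-1$ and receives the color $c_{i_0}$. All these positions are as claimed, and the second pass is symmetric. Counting tiles from the bottom up now shows that each zone has exactly its goal number of tiles of each color.

We also record a property of the \emph{cuts} between consecutive rows.
\begin{quote}
($**$) Let $c$ be the goal color of the last cell below a cut. At most $W$ tiles of color larger than $c$ lie below the cut, and at most $W$ tiles of color smaller than $c$ lie above it.
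\end{quote}
This holds initially by ($*$). It still holds after Stage~1, because every exchange sends the larger color up.

\smallskip\noindent\emph{Stage 2: giving each row the right tiles.}
We claim that the tiles of any one color in a zone can be matched to the goal cells of that color in the zone so that each tile is within $4W$ columns of its cell and at most $4W$ tiles change rows.

A color that is not thick meets at most three rows of the goal, all in one zone. Match its tiles to their final cells in the reference plan. By ($*$), at most $3W$ of them end in a row other than their initial one. These include every tile of this color that was moved in Stage~1. Such a tile was moved only once, so all horizontal distances are at most $W+2W$.

The goal region of a thick color within a zone is one full row and possibly part of an adjacent row. After Stage~1, it has $q\le2W$ wrong cells, each of which was initially wrong or is a partner. Exactly $q$ tiles of this color lie elsewhere in the zone. Leave the right tiles of the partial row in place. List the other tiles by column, list the other goal cells by column, and match the lists in order. Each list of columns arises from $0,\dots,m-1$ by at most $q$ deletions and at most $q$ insertions. Its entry with index $j$, counted from $0$, is therefore within $q$ of $j$. Matched entries differ by at most $2q$, and at most $2q$ tiles change rows. This proves the claim.

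Minimum-cost matching finds such an assignment of \emph{targets}. At most $6W$ tiles have to cross any cut: $4W$ of the color $c$ in ($**$), and $2W$ of other colors. Hence at most $12W$ tiles have to enter or leave any row, and the total vertical distance to the targets is $O(kW)$.

Each row gains as many tiles as it loses. The tiles that change rows thus split into cycles $a_1,\dots,a_\ell$ in which the target row of each tile is the current row of the next. For each cycle, trade $a_\ell$ with $a_{\ell-1},\dots,a_1$ in turn by Lemma~\ref{l:trade}. A participant in column $0$ is first swapped with its right neighbor. This puts all the tiles in their target rows with $O(kW)$ operations in total.

Each row takes part in at most $12W$ trades. A tile lies in its old row or its target row, except while it is the traveling tile $a_\ell$, and during that time its column changes by at most one. Every tile therefore ends within $D=O(W)$ columns of its target.

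\smallskip\noindent\emph{Stage 3: sorting the rows.}
Suppose that the goal color changes from $c$ to $c+1$ between columns $x-1$ and $x$ of some row. In this row, all tiles left of column $x-D$ have color at most $c$, and all tiles from column $x+D$ onward have color greater than $c$. Sorting the window between them separates the two classes exactly at $x$. Sorting any segment of a row preserves the property that a given prefix has colors at most $c$, and likewise that a given suffix has colors greater than $c$. We may therefore sort the at most $k-1$ windows one after another. Each takes $O(D)$ operations, by Lemma~\ref{l:line} applied to two involutions.

The three stages sort the board with $O(kW\log m)$ operations.~\qed
\end{proof}

\section{Conclusion and Discussions}
We have shown that a single-escort \cgsp instance can always be sorted within a factor $O(\min\{k\log m,m\})$ of optimal. If $\NC$ contains subexponentially secure pseudorandom functions, this is the best possible polynomial-time ratio up to a factor polylogarithmic in $m$. For applications, this suggests that grouping objects into a few classes is what makes reliable planning possible. We have also shown that \gstp is NP-complete for every fixed number of escorts.

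Several questions remain. Our approximation algorithm is limited to one escort and two dimensions, whereas Theorem~\ref{t:hard} allows up to $m/4$ escorts. A matching algorithm for many escorts would have to avoid the long horizontal drifts that Stage~2 permits. We do not know whether sorting two colors admits a constant ratio. We also do not know whether the assumption in Theorem~\ref{t:hard} can be weakened to $\mathrm{P}\ne\mathrm{NP}$.

\section*{Appendix}
\begin{proof}[of Lemma~\ref{l:ops}]
Call a permutation of $V$ \emph{cheap} if it can be realized in $O(1)$ steps with the escort starting and ending at $o$. The escort reaches the lower left cell of any rectangle by jumping up and then right, without disturbing the rest of the rectangle. It can work inside the rectangle and then retrace these jumps. Hence punctured rotations are cheap.

Every even permutation of $V$ supported in a window of bounded size is also cheap. Enclose its support in a bounded rectangle whose lower left cell is outside the support. On a rectangle with both sides at least two, the closed tours of the escort generate all even permutations of the other cells \cite{wilson}.

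Next we show that the product of any two swaps is cheap, however far apart they are. Let $a\ge1$ and $b\ge a+3$. Let $\alpha$ and $\beta$ be the punctured rotations of $[a,b]\times\{y,y+1\}$ and $[a,b]\times\{y-1,y\}$ that move row $y$ to the right. Their supports meet in the cells $(a+1,y),\dots,(b,y)$. The products $\alpha\beta$ and $\beta\alpha$ agree except on four cells. They map $(a,y)$ and $(a,y+1)$ to $(a+1,y)$ and $(a+2,y)$ in opposite orders, and they map $(b-1,y)$ and $(b,y)$ to $(b,y-1)$ and $(b,y+1)$ in opposite orders. Thus
\[
\beta\alpha\beta^{-1}\alpha^{-1}=\bigl((a+1,y)\;(a+2,y)\bigr)\bigl((b,y-1)\;(b,y+1)\bigr)
\]
is cheap. The same construction works along a column.

If $\tau\tau'$ and $\tau'\tau''$ are cheap for transpositions $\tau,\tau',\tau''$, then so is $\tau\tau''$. Any two swaps are joined by a chain of at most five cheap products: one along a row, one along a column, and three inside bounded windows. This proves the assertion.

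Fix a swap $\tau_0$. A rotation is the product of a punctured rotation and a swap, so $g\tau_0$ is cheap for every operation $g$. Taking inverses shows that $\tau_0g$ is cheap too. Finally, group the given operations in consecutive pairs and write $gg'=(g\tau_0)(\tau_0g')$.~\qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:yes}]
Call a cell or a line \emph{integral} if its coordinates are multiples of $D$. The \emph{track} of an integral row is the row just above it. The track of an integral column is the column just to its right. To \emph{shift} an integral line by $\ell$ means to advance the tiles on its track by $\ell D$ cells, rightward or upward, in all $n$ copies.

For a row of the layout, the tracks are rows $y_1,y_3,\dots,y_{n-1}$ in the odd copies and columns $x_2,x_4,\dots,x_n$ in the even copies. Consider the simple closed curve with corners
\[
o,\ (0,y_1),\ (x_2,y_1),\ (x_2,y_3),\ \dots,\ (x_n,y_{n-1}),\ (x_n,m-1),\ (m-1,m-1),\ (m-1,0).
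\]
It has $n+4$ sides and meets each copy only in its track. Sending the escort $\ell D$ times around this curve, in the reverse direction, performs the shift in $\ell D(n+4)$ steps. For a column of the layout, use the transposed curve.

Fix a satisfying assignment. In $H_i$, select row $7t$ for the true literal $(i,t)$. In $V_j$, select the columns $7u$ of two occurrences such that the third occurrence is true. Go through the literals in lexicographic order. For each literal, first shift by $1$ its row and the columns of its occurrences, as far as these are selected. Then shift by $1$ its free row $7t+1$ and the free columns $7u+1$ of its occurrences.

For each demand $a\to b$, the tile at $a$ can ride these shifts toward $b$.
\begin{itemize}
\item A link tile uses its selected row and then its free column, or its selected column and then its free row. At least one of these routes is available.
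\item The tile of a free row or free column demand uses that line.
\item A quota tile uses all three shifted rows of $H_i$, or all five shifted columns of $V_j$. These are shifted in increasing order of their coordinates. To carry the tile from one to the next, we insert shifts of distinct lines in its private lane, of total length $8$ or $15$.
\end{itemize}
No line is shifted twice, and the shifts have total length $Q$.

Between rides, a tile waits at an integral cell, which lies on no track. It gets on or off a track by one swap. Different demands occupy different lane intersections, so they do not interfere. After its last ride, the tile stays on the track, adjacent to $b$, where no later shift moves it. The tile at $b$ has not moved. We now swap these two tiles for every demand and undo everything that came before. By conjugation, this exchanges exactly the tiles of each demand.

Every swap is made in all $n$ copies together, and there are $O(Q)$ such batches. Since $n$ is even, Lemma~\ref{l:ops} performs each batch in $O(n)$ steps. The total is $2QD(n+4)+O(nQ)$, with an implied constant that does not depend on $D$. This is at most $K$ when $c$ is large enough.~\qed
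\end{proof}

\begin{proof}[of Lemma~\ref{l:no}]
Take a plan of at most $K$ steps. Charge each jump to the lane containing its line, if there is one. Some copy is charged at most $K/n=2QD+s$ jumps, where $s=D/10$. We work in this copy and, by symmetry, assume that it is not transposed. The direction of a jump will mean the direction in which its tiles move.

The two tiles of a demand cannot leave its lanes, and they must travel in opposite directions. A lane of load $\ell$ therefore has at least $\ell D$ jumps in each of its two directions. These account for $2QD$ jumps, so the lane has at most $\ell D+s$ jumps in each direction.

In lane coordinates measured in cells, define the pairwise disjoint intervals
\[
J_t=[(7t-5)D-s,\ (7t+1)D-s),\qquad F_t=[(7t+1)D-s,\ (7t+1)D+s]
\]
for $t=0,1,2$. The vertical lane of a free row demand has load $0$. Its tiles thus stay in the rows $F_t$ of $H_i$, and these rows carry at least $D$ rightward jumps. This leaves at most $D+s$ rightward jumps for the rows $J_0\cup J_1$ of $H_i$. Call $(i,t)$ \emph{true} if the rows $J_t$ of $H_i$ carry at least $D-s$ rightward jumps. Since $2(D-s)>D+s$, at most one literal of each variable is true.

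In the same way, the columns $J_0\cup J_1\cup J_2$ of $V_j$ carry at most $2D+s<3(D-s)$ upward jumps. Choose $u$ such that the columns $J_u$ carry fewer than $D-s$. Let $(i,t)$ be the literal at occurrence $(j,u)$, and follow the tile that starts at the cell $a$ of its link. This tile moves at most $5D+s$ times downward and at most $3D+s$ times leftward. It therefore stays in $J_u\times J_t$ until it first reaches column $(7u+1)D-s$ or row $(7t+1)D-s$, which it must eventually do. By then, it has made $D-s$ rightward moves in the rows $J_t$ or $D-s$ upward moves in the columns $J_u$. The choice of $u$ excludes the second case, so $(i,t)$ is true. Every clause thus contains a true literal.~\qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:line}]
Choose a horizontal belt of full width that lies within a constant distance of the given rows and avoids both them and row $0$. Write each transposition as $(a\,b)$ with $a$ not to the right of $b$. Treat the at most $20$ possible rows of $a$ separately.

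Exchange each $a$ with the cell in its column on the lower side of the belt. Rotate the belt $D$ times so that this side moves right. Whenever the tile from some $a$ is in the column of its $b$, exchange it with the tile at $b$. Rotate the belt back and repeat the initial exchanges. This transposes each pair and restores the belt. Every exchange takes $O(1)$ swaps.~\qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:elev}]
If $v\le16$, apply Lemma~\ref{l:line} to each pair of rows. Let $v\ge32$. For each $s$, list the cells $a$ from left to right and add the column of every $(v/8)$th one to $C$. This increases $v|C|$ by at most $8\sum_sn_s$. Assign each transposition to a column of $C$ nearest to its cell $a$. Both of its cells are within $2D_s$ columns of this column. For a fixed $s$, fewer than $v/8$ cells $a$ lie in any run of columns outside $C$. Each column therefore receives fewer than $v/4$ transpositions from each pair of rows.

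Treat the three residue classes of columns modulo $3$ separately. Fix a class, and consider only the transpositions assigned to it. For the first row of pair $s$, lay a horizontal belt of full width on the next two rows toward the second row. On the following $v/4$ rows, lay a vertical belt for each column $c\in C$ of the class, using $c$ and a neighboring column. These belts can be chosen disjoint, and they avoid $o$.

Exchange each cell $a$ with the adjacent cell of the horizontal belt. Rotate this belt through all offsets from $-2D_s$ to $2D_s$. When a tile arrives at its assigned column $c$, exchange it with the near end of the vertical belt in column $c$, and rotate that belt once to push the tile along column $c$. A vertical belt is rotated fewer than $v/4$ times, so the tiles pushed onto it stay in column $c$. Do the same for the cells $b$, starting from the second row. The two constructions use disjoint rows, and together they take $O(n_s+D_s)$ operations.

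Once this is done for all $s$, the two tiles of each transposition lie in their assigned column, less than $v$ apart. Apply Lemma~\ref{l:line} once to each column of the class, for all $s$ together. This takes $O(v|C|+\sum_sn_s)$ operations. Finally, undo the loading.~\qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:trade}]
Let the tiles be at $(x,y)$ and $(x',y')$. If $x=x'$, transpose them. Otherwise, move the second tile down to $(x',y+1)$ by swaps, which raises each tile that it passes by one cell. Then, for $z=y,\dots,y'-1$, rotate the belt on rows $z$ and $z+1$ between columns $x$ and $x'$, in the direction that raises the first tile. These belts avoid $o$, because $x,x'\ge1$.

The first rotation lowers the second tile to $(x',y)$. Each later rotation returns one raised tile to its cell. Every row strictly between $y$ and $y'$ is shifted once toward column $x'$ and once back, so it is restored. Rows $y$ and $y'$ are each shifted once, and the first tile ends at $(x,y')$.~\qed
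\end{proof}
\end{document}
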